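\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Sharp Limits of Network Independent Learning for Deterministic Anonymous Agents under Undetected Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Push-Sum learning gives each of $n$ agents the same influence $1/n$, provided that the agents know their out-degrees. We determine how much of this property deterministic anonymous agents can retain when a few messages are lost without notice. If at most $L\ge1$ messages are lost per connectivity window, the population needed to outvote $K$ faulty sensors is $(1+o(1))LK!/3$ as $K\to\infty$, in the worst case over networks and signal distributions. The lower bound uses a fixed graph and noiseless signals. The upper bound allows time-varying directed graphs and uses unbounded memory. For log-linear rules on fixed graphs with one failed link, we show that the best possible guarantee on the largest influence is $(1+o(1))\log\log n/\log n$, and we give an explicit rule that attains it.
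\end{abstract}

\section{Introduction}

In distributed non-Bayesian learning, agents combine private observations with the beliefs of their neighbors in order to agree on a hypothesis \cite{jad12,lal18,ned17}. When the observations of different agents favor different hypotheses, the outcome depends on the weight that each agent receives. For standard consensus rules these weights are set by the graph, and a few well placed agents can decide for everyone. Golub and Jackson \cite{gol10} showed that large societies of averaging agents are wise exactly when the largest weight tends to zero.

Nedi\'c, Olshevsky and Uribe \cite{nou16} removed the dependence on the graph. Their rule, built on Push-Sum \cite{kem03}, weights all agents equally on every uniformly strongly connected sequence of directed graphs. They conclude that a faulty sensor gains nothing from its position. The rule is deterministic and uses no identifiers. Its one requirement beyond connectivity is that each agent knows how many others receive its broadcast.

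A link that fails without the knowledge of the sender violates this requirement. The resulting error of Push-Sum is studied in \cite{ger19}. Running sums repair temporary failures \cite{had16}, and Mojica-Nava, Yanguas-Rojas and Uribe \cite{moj20} use them to recover the network independent rate. They assume that receivers keep a record for each sender and that no link fails more than a bounded number of consecutive times. The min-rule \cite{mit21} needs no degrees, but it relies on additional connectivity to reject misleading agents.

The closest earlier work is that of Hendrickx and Tsitsiklis \cite{hen15}, who build on results of Boldi and Vigna. They prove that deterministic anonymous agents cannot compute averages or majorities without out-degrees. This remains true if the agents know the graph, and if each knows its out-degree up to an uncertainty of one. Read as a model of losses, such an uncertainty permits a lost message at every agent. With exact out-degrees, on the other hand, averages are computable \cite{cha24}, and so is the network size when there is a leader \cite{vig24,dil26}. To our knowledge, the case of a bounded total number of losses has not been resolved. One might expect a single failed link among a million agents to have little effect on a well designed rule.

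We make two contributions. First, we find the population needed to outvote $K$ faulty sensors, including its leading constant. One failed link raises it from linear in $K$ to $(1+o(1))K!/3$. Second, we determine the best guarantee on influence among log-linear rules on fixed graphs. One failed link raises it from $1/n$ to $(1+o(1))\log\log n/\log n$. Hence the degree assumption of \cite{nou16} cannot be relaxed by one unit at one agent, although a wise society remains possible.

Our proofs use the established method of views and fibrations \cite{bol02}, together with the message counting equations of \cite{cha24,vig24}. Our examples start from the digraph whose random walk has factorially small stationary probabilities; see \cite{aks16}. The new steps are to convert this imbalance into a factorially large hidden population, and to show that essentially no larger population can be hidden.

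Section \ref{problem} gives the model and the two theorems. Section \ref{analysis} contains the proofs, and Section \ref{conclusions} lists open questions.

\textit{Notation}: Superscripts $i,j$ refer to agents and the subscript $k$ to time. We write $\mathbf 1$ for the all-ones vector, $x_+=\max\{x,0\}$, and $w(S)=\sum_{j\in S}w_j$.

\section{Problem Statement and Main Results}\label{problem}

Agent $i\in\{1,\dots,n\}$ observes i.i.d.\ signals $s^i_1,s^i_2,\dots$ from a finite alphabet. Their distribution $f^i$ is arbitrary and unknown. The agent has strictly positive likelihoods $l^i(\cdot|\theta)$, indexed by a finite set $\Theta$. As in \cite{nou16}, $f^i$ need not be one of these likelihoods. Put
\begin{align*}
H^i(\theta,\theta')=D_{KL}\big(f^i\|l^i(\cdot|\theta)\big)-D_{KL}\big(f^i\|l^i(\cdot|\theta')\big).
\end{align*}

The messages delivered in round $k$ form a simple directed graph $\mathcal G_k$ without self-loops. Let $N^i_k$ consist of $i$ and its in-neighbors. Agent $i$ is given a \textit{nominal out-degree} $d^i_k$, which is at least its out-degree in $\mathcal G_k$. We say that it sends $d^i_k$ messages, and that those not delivered are \textit{lost}.

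A network is \textit{$L$-lossy} if, for some $B\ge1$, every window of rounds $\{kB,\dots,(k+1)B-1\}$ has two properties. The union of its graphs is strongly connected, and at most $L$ messages in total are lost during it. The case $L=0$ is the model of \cite{nou16}. A \textit{fixed network with $L$ failed links} has a constant strongly connected graph, constant nominal degrees, and $L$ lost messages per round. It is $L$-lossy with $B=1$.

\subsection{Belief Update Rules}

A \textit{rule} is a deterministic procedure run by every agent. Initially an agent knows only its own likelihoods. In round $k$ it broadcasts a function of its state and of $d^i_k$. It then updates its state using $d^i_k$, the multiset of received messages and its new signal. Its belief $\mu^i_k$, a distribution on $\Theta$, is a function of its state. Memory and message sizes are unrestricted.

A rule \textit{outvotes $K$ faulty sensors} on a network if the following holds for all likelihoods and signal distributions. Whenever $\theta^*$ is the unique minimizer of $D_{KL}(f^j\|l^j(\cdot|\theta))$ for all but at most $K$ agents $j$, we have $\mu^i_k(\theta^*)\to1$ almost surely for every $i$. The exceptional agents follow the rule and do not know that their sensors are faulty.

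A rule is \textit{log-linear} if it has the following form. The agents first maintain auxiliary states by any rule that ignores signals and likelihoods. For each $\theta$ they also maintain real vectors, with $\xi^i_0(\theta)=0$ and
\begin{align}\label{linear}
\xi^i_{k+1}(\theta)=\sum_{j\in N^i_k}W^{ij}_k\xi^j_k(\theta)+b^i_k\log l^i(s^i_{k+1}|\theta).
\end{align}
Here $b^i_k$ and $W^{ii}_k$ are functions of the updated auxiliary state of $i$. For $j\neq i$, the matrix $W^{ij}_k$ is a function of that state and of the auxiliary message from $j$. The belief $\mu^i_k(\theta)$ is proportional to the exponential of the first entry of $\xi^i_k(\theta)$. The rule of \cite{nou16} has this form, with the Push-Sum weight as the auxiliary variable.

A stochastic vector $w$ is the \textit{influence vector} of a rule on a fixed network if, for all likelihoods and signal distributions and all $i,\theta,\theta'$,
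\begin{align}\label{influence}
\lim_{k\to\infty}\frac1k\log\frac{\mu^i_k(\theta')}{\mu^i_k(\theta)}=\sum_{j=1}^n w_jH^j(\theta,\theta')\quad\text{a.s.}
\end{align}
The network independent rate of \cite{nou16} corresponds to $w=\mathbf 1/n$.

We will use the following log-linear rule on fixed networks. Let $\Lambda^i_k(\theta)=\frac1k\sum_{\tau=1}^k\log l^i(s^i_\tau|\theta)$. Starting from zero, the agents compute
\begin{subequations}\label{rule}
\begin{align}
y^i_{k+1}&=\sum_{j\in N^i}\frac{y^j_k}{d^j+1}+1,\qquad q^i_{k+1}=\frac{y^i_{k+1}}{d^i+1},\\
x^i_{k+1}(\theta)&=\sum_{j\in N^i}\frac{x^j_k(\theta)}{d^j+1}+\Lambda^i_{k+1}(\theta),\\
Q^i_{k+1}&=\max\Big\{q^i_{k+1},\max_{j\in N^i}Q^j_k\Big\},\\
\chi^i_{k+1}&=\big(2q^i_{k+1}/Q^i_{k+1}-1\big)_+,\\
u^i_{k+1}(\theta)&=\sum_{j\in N^i}\frac{u^j_k(\theta)}{|N^i|}+\chi^i_{k+1}\frac{x^i_{k+1}(\theta)}{y^i_{k+1}},\\
v^i_{k+1}&=\sum_{j\in N^i}\frac{v^j_k}{|N^i|}+\chi^i_{k+1}.
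\end{align}
\end{subequations}
For $k\ge1$ we have $v^i_k\ge1$, and we set $\mu^i_k(\theta)\propto\exp(k\,u^i_k(\theta)/v^i_k)$. The first two lines are Push-Sum with fresh mass added in every round. The remaining lines make everyone follow the agents that send the most mass per link.

\subsection{Main Results}

\begin{theorem}\label{thm1}
Let $K\ge3$ and $L\ge1$ be integers, and let $\Gamma=LK!/3$.
\begin{enumerate}[(a)]
\item There is a fixed network with $L$ failed links and
\[n=\Gamma+2K-1\]
agents on which no rule outvotes $K$ faulty sensors. This holds already for two hypotheses and noiseless binary signals.
\item There is a rule, depending on $K$ and $L$ but not on $n$ or $B$, that outvotes $K$ faulty sensors on every $L$-lossy network with
\[n>\Gamma+K\sqrt{\Gamma+1}+K^2.\]
\end{enumerate}
\end{theorem}

The ratio of the two bounds tends to one as $K\to\infty$, uniformly in $L$. With ten faulty sensors and one failed link, $1{,}209{,}619$ agents can be too few, while $1{,}220{,}699$ always suffice. With no failed link and the signals of part (a), the rule of \cite{nou16} needs only $21$ agents. Since part (a) concerns a single network, it also applies to agents who know the whole network but not their own position in it.

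\begin{theorem}\label{thm2}
The following hold on fixed networks.
\begin{enumerate}[(a)]
\item There is a sequence of networks with one failed link and $n\to\infty$, each containing a set $S$ of at most $(1+o(1))\log n/\log\log n$ agents, such that every influence vector of a log-linear rule satisfies $w(S)\ge1-o(1)$. In particular,
\[\max_j w_j\ge(1-o(1))\frac{\log\log n}{\log n}.\]
The error terms do not depend on the rule.
\item Rule \eqref{rule} has an influence vector on every fixed network. It equals $\mathbf 1/n$ if no link has failed. With $L\ge1$ failed links,
\begin{align}\label{wbound}
\max_jw_j\le\min_{1\le r\le n}\Big\{\frac1r+\frac{2L\,r!}{n}\Big\}.
\end{align}
As $n/L\to\infty$, this bound is at most
\[(1+o(1))\frac{\log\log(n/L)}{\log(n/L)}.\]
\end{enumerate}
\end{theorem}

Rule \eqref{rule} uses $O(|\Theta|)$ real variables per agent and knows neither $n$ nor $L$. It has the network independent rate when the degrees are exact, and its worst-case guarantee is asymptotically optimal for every fixed $L\ge1$.

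\begin{rem}
Determinism and anonymity are needed for the lower bounds. Identifiers or private coins make degrees unnecessary (see, e.g., \cite{mos08}), and a nonlinear rule can extract coins from noisy signals. Noise does not, however, restore a uniform transient time of the kind proved in \cite{nou16}. Flip each signal in the proof of Theorem \ref{thm1}(a) with probability $\eta$. The first $k$ rounds are unchanged with probability at least $1-nk\eta$. The transient time is therefore unbounded as $\eta\to0$, although the network and the likelihoods are fixed and the average divergence gap stays bounded away from zero.
\end{rem}

\section{Analysis}\label{analysis}

We first describe the building block of both lower bounds. We then bound how much two indistinguishable networks can differ in size. The theorems are proved at the end of the section.

\subsection{Ladders}

Fix $m\ge2$, positive integers $d_1,\dots,d_m$, and sets $J_r\subseteq\{1,\dots,r-1\}$ for $1\le r\le m$, nonempty for $r\ge2$. A \textit{ladder} is a simple digraph whose agents are divided into levels $1,\dots,m+1$ as follows. For each $r\le m$, every agent in a level $j\in J_r\cup\{r+1\}$ has exactly one in-neighbor in level $r$. There are no other links. Agents in level $r\le m$ have nominal out-degree $d_r$. Notice that what an agent sees locally does not depend on the sizes of the levels.

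\begin{lemma}\label{ladder}
Let $z_1=z_2\ge\dots\ge z_m$ and $z_{m+1}$ be positive integers such that
\begin{align}\label{defect}
e_r:=d_rz_r-z_{r+1}-\sum_{j\in J_r}z_j\ge0,\qquad 1\le r\le m.
\end{align}
Then there is a ladder with level sizes $z_r$ in which level $r$ has $e_r$ failed links and every agent has a path to level $m+1$.
\end{lemma}

\begin{proof}
Denote the agents of level $r$ by $(r,p)$, $1\le p\le z_r$. Give each agent in levels $1,\dots,m$ one link:
\begin{align*}
(r,1)&\to(r+1,1),\\
(1,p)&\to(2,p)&&\text{for }p\ge2,\\
(r,p)&\to(\min J_r,\,p-1)&&\text{for }r,p\ge2.
\end{align*}
The recipients exist by the ordering of the sizes. Distinct agents of one level have distinct recipients. Along these links $p$ decreases at least once in every two steps until it equals one, and the path then continues to level $m+1$.

Level $r$ must serve $z_{r+1}+\sum_{j\in J_r}z_j$ recipients, and its total capacity is $d_rz_r$. By \eqref{defect}, the recipients not yet served can be assigned senders in level $r$ so that no out-degree exceeds $d_r$. The unused capacity is $e_r$. Each recipient is served once by each relevant level, and never by its own, so the graph is simple.
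\end{proof}

\subsection{Indistinguishable Runs}

A \textit{run} consists of an $L$-lossy network and, for each agent, a sequence of \textit{votes} in $\Theta$. The \textit{view} of an agent is empty at time $0$. Its view at time $k+1$ consists of its view at time $k$, its degree $d^i_k$, its new vote, and the multiset of the time-$k$ views of its in-neighbors in $\mathcal G_k$. Agents can compute their views by broadcasting them.

Two runs are \textit{twins} if some agent of the first and some agent of the second have equal views at all times. Fix twin runs with $n$ and $n'$ agents. Divide all $n+n'$ agents into \textit{classes}, placing two agents together when their views always agree. Let class $c$ have $z_c$ members in the first run and $z'_c$ in the second.

After some time, distinct classes have distinct views. We call the rounds after that time \textit{late}. In a late round, all members of a class $c$ have the same nominal degree $d_c$, and all members of a class $c'$ receive the same number $M_{cc'}$ of messages from class $c$.

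Every class meets both runs. Indeed, at least one class does. If $c'$ does and $M_{cc'}>0$ in a late round, then so does $c$. The claim now follows from the connectivity of each network. We may therefore define the \textit{height} of a class $c$, and of each of its members, as
\[h(c)=z'_c/z_c>0.\]
The \textit{drop} of a message in the first run is the height of its sender minus the height of its recipient. The drop of a lost message is the height of its sender.

\begin{lemma}\label{drop}
In a late round, the number of messages lost by class $c$ in the second run equals the sum of the drops of the messages sent by class $c$ in the first run.
\end{lemma}

\begin{proof}
Let $e_c$ and $e'_c$ be the numbers of messages that $c$ loses in the two runs. Counting the messages sent gives
\begin{align*}
d_cz_c=e_c+\sum_{c'}M_{cc'}z_{c'},\quad d_cz'_c=e'_c+\sum_{c'}M_{cc'}z'_{c'}.
\end{align*}
Multiplying the first equation by $h(c)$ and subtracting, we get
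\[e'_c=e_ch(c)+\sum_{c'}M_{cc'}z_{c'}\big(h(c)-h(c')\big),\]
which is the claim.
\end{proof}

Number the agents of the first run so that their heights satisfy $h_1\ge\dots\ge h_n$ and each class occupies consecutive positions. Define
\begin{align}\label{gE}
g_r=h_r-h_{r+1},\qquad E_r=\sum_{j<r}(h_j-h_r).
\end{align}
Then $E_1=0$ and $E_{r+1}=E_r+rg_r$.

\begin{lemma}\label{factorial}
For $1\le r\le n$ we have $E_r\le L\,r!/3$. Moreover, if $3\le r<n$ and $g_r>0$, then some class $c'$ placed after position $r$ satisfies
\[z_{c'}h_r-z'_{c'}\le L\,r!/3.\]
\end{lemma}

\begin{proof}
Fix a window of the second network that consists of late rounds. If a class ends at position $b$, let $\epsilon_b$ be the number of messages that it loses during this window in the second run. Otherwise let $\epsilon_b=0$. Put
\[F_r=\sum_{b\le r}\epsilon_b\le L,\qquad\beta_r=F_{r-1}\,r!/3.\]
We will prove that $E_r\le\beta_r$.

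Suppose that $g_r>0$, so that the first $r$ positions form a union of classes. The second network is strongly connected over the window. Hence in some round $M_{cc'}\ge1$ for a class $c$ occupying positions $a,\dots,b$ with $b\le r$ and a class $c'$ placed after $r$. Call $c$ a \textit{witness} for $r$.

In that round of the first run, every member of $c'$ receives a message from $c$. Each member of $c$ sends at most one message to each higher agent, so its negative drops sum to at least $-E_a$. Lemma \ref{drop} yields
\begin{align}\label{witness}
g_r\le z_{c'}\big(h_r-h(c')\big)\le\epsilon_b+(b-a+1)E_a.
\end{align}

\textit{The cases $r\le3$.} We have $E_2=g_1$ and $E_3=g_1+2g_2$. If $g_1=0$, then $E_2=0$, and \eqref{witness} gives $g_2\le F_2$. Thus $E_3\le2F_2=\beta_3$.

If $g_1>0$, then agent $1$ is the only member of its class in the first run. Let $D$ be the number of messages that it sends during the window. Each member of its class in the second run also sends $D$ messages, and by connectivity it delivers at least one. So $D\ge1$. Every message of agent $1$ has drop at least $g_1$, whence $\epsilon_1\ge Dg_1>0$. Some member in the second run therefore loses one message and delivers another. It follows that $D\ge2$ and $E_2=g_1\le\epsilon_1/2\le\beta_2$.

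If $g_2=0$, this also gives $E_3\le\beta_3$. Otherwise a witness for $r=2$ consists of agent $1$ or of agent $2$. In the first case one message of agent $1$ has drop at least $g_1+g_2$. Then $\epsilon_1\ge2g_1+g_2$, and $E_3\le2\epsilon_1$. In the second case \eqref{witness} gives $g_2\le\epsilon_2+g_1$. Then $E_3\le3g_1+2\epsilon_2\le2F_2$. In both cases $E_3\le\beta_3$.

\textit{The inductive step.} Let $3\le r<n$, and assume that $E_a\le\beta_a$ for all $a\le r$. If $g_r=0$, then $E_{r+1}=E_r\le\beta_{r+1}$. Otherwise we use \eqref{witness}. Since $(b-a+1)\,a!\le b!$, its right side is at most $\epsilon_b+\beta_b$. If $b<r$, this is at most $F_b\,r!/3\le\beta_r$. So for every $b\le r$,
\[g_r\le z_{c'}h_r-z'_{c'}\le\epsilon_r+\beta_r\le L\,r!/3.\]
This proves the second assertion for $r$. It also gives
\[E_{r+1}\le(r+1)\beta_r+r\epsilon_r\le\beta_{r+1},\]
because $r\le(r+1)!/3$.
\end{proof}

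An agent is \textit{loyal} to $\theta$ if all its votes from some time on equal $\theta$. A run \textit{supports} $\theta$ if all but at most $K$ of its agents are loyal to $\theta$. For $K\ge3$ and $\Gamma=LK!/3$, put
\[U=\Gamma+K\sqrt{\Gamma+1}+K^2.\]

\begin{proposition}\label{identify}
Twin runs that both have more than $U$ agents cannot support different hypotheses.
\end{proposition}

\begin{proof}
Suppose that the first run supports $\theta$ and the second supports $\theta'\ne\theta$. Members of a class cast the same votes. Let $\mathcal A$ be the set of classes loyal to $\theta'$, and $\mathcal B$ the set of classes loyal to $\theta$.

The classes in $\mathcal A$ have at most $K$ members in total in the first run. The sum of the heights of these members is the number of members of $\mathcal A$ in the second run. All other classes together have at most $K$ members in the second run. By Lemma \ref{factorial},
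\[n'\le K+\sum_{j\le K}h_j=K+E_K+Kh_K\le K+\Gamma+Kh_K.\]
Since $n'>U$, we obtain $h_K>\max\{K,\sqrt{\Gamma+1}\}$. Exchange the two runs, and let $h'_K$ be the $K$-th largest value of $z_c/z'_c$ among the agents of the second run. The same argument gives $h'_K>\max\{K,\sqrt{\Gamma+1}\}$.

A class outside $\mathcal A$ has height at most $K$. Hence the first $K$ agents of the first run belong to $\mathcal A$. They are not loyal to $\theta$, so all remaining agents of that run belong to $\mathcal B$. In particular $g_K>0$. By symmetry, the members of $\mathcal B$ in the second run are exactly the $K$ agents with the largest values of $z_c/z'_c$.

Every class $c'$ placed after position $K$ thus satisfies $z_{c'}\ge h'_Kz'_{c'}$, and so
\[z_{c'}h_K-z'_{c'}\ge z'_{c'}(h_Kh'_K-1)>\Gamma.\]
This contradicts the second assertion of Lemma \ref{factorial}.
\end{proof}

\subsection{Proofs of the Main Results}

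\begin{proof}
\textit{(Theorem \ref{thm1}(a).)}
Take $m=K-1$, $J_r=\{1,\dots,r-1\}$ and $d_r=r$. We use two ladders. In the \textit{thin} ladder all levels have size one, so every $e_r$ is zero. In the \textit{thick} ladder $z_K=1$ and $z_r=z_{r+1}+g_r$, where
\[g_1=0,\qquad g_2=L,\qquad g_r=L\,r!/3\quad(r\ge3).\]
The numbers $E_r=\sum_{j<r}(z_j-z_r)$ satisfy $E_{r+1}=E_r+rg_r$. Hence $E_1=E_2=0$ and $E_r=L\,r!/3$ for $r\ge3$. In \eqref{defect} we have $e_r=g_r-E_r$, which is $L$ for $r=2$ and zero otherwise. Both ladders exist by Lemma \ref{ladder}.

Merge their two level-$K$ agents into one agent, the \textit{hub}. Let the hub broadcast to all other agents, with its exact out-degree. The network is strongly connected and has $L$ failed links. Its size is
\[n=(K-1)+(K+E_K)=\Gamma+2K-1.\]

Let $\Theta=\{0,1\}$, and give all agents the likelihoods $l(s|\theta)=2/3$ for $s=\theta$ and $1/3$ for $s=1-\theta$. Consider two scenarios with constant signals, in both of which the hub observes $0$. In the first, the other thin agents observe $1$ and the other thick agents observe $0$. In the second, these two values are exchanged. The first scenario has $\theta^*=0$ and $K-1$ faulty sensors. The second has $\theta^*=1$ and $K$ faulty sensors.

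Fix any rule. We claim that the following hold at all times. The hub has the same state in both scenarios. For $r<K$, the thin agent of level $r$ in either scenario has the same state as every thick agent of level $r$ in the other scenario.

The claim is true initially. The matched agents have equal signals and equal nominal degrees. Each hears the hub and one agent from each of the same levels of its own ladder, so by induction they receive equal multisets. The hub hears one thin and one thick agent of level $K-1$. These two messages are exchanged between the scenarios, so its multiset is also unchanged. This proves the claim.

The beliefs of the hub are thus identical in the two scenarios, and they cannot concentrate on $\theta^*$ in both.
\end{proof}

\begin{proof}
\textit{(Theorem \ref{thm1}(b).)}
At time $k$, agent $i$ votes for a maximizer of $\Lambda^i_k$, with ties broken in a fixed order. By the strong law of large numbers, the resulting run almost surely supports $\theta^*$. The agents compute their views and use identification by enumeration \cite{gol67}, as follows.

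A run has \textit{type} $(\theta,n,B,T)$ if it has $n$ agents, is $L$-lossy with window length $B$, and has $n-K$ agents that vote for $\theta$ from time $T$ on. Fix an enumeration of all types with $n>U$. A type is \textit{compatible} with a view if that view occurs in some run of this type. This is a finite test, since each round allows finitely many graphs, degrees and votes, and a valid initial segment can be continued from the end of any window. At time $k$, an agent finds the first type compatible with its view among the first $k$ types. It puts belief one on the hypothesis of that type. If there is no such type, it uses the uniform belief.

Fix an agent, and fix a type of the actual run with hypothesis $\theta^*$. This type is always compatible. A type that becomes incompatible remains so, because a view determines all earlier views.

Suppose that some type remains compatible forever. For each $k$ choose a run of this type that exhibits the view at time $k$. Along a subsequence, the agent holding that view and the set of $n-K$ loyal agents are constant. As each round allows finitely many choices, a diagonal argument gives a limiting run of the same type that is a twin of the actual run. By Proposition \ref{identify}, the hypothesis of this type is $\theta^*$.

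Only finitely many types precede the type that we fixed. Those with a wrong hypothesis all become incompatible in finite time. Hence $\mu^i_k(\theta^*)=1$ for all large $k$.
\end{proof}

\begin{proof}
\textit{(Theorem \ref{thm2}(a).)}
We modify the construction so that the hub hears the thin ladder $t$ times and the thick ladder once. Let $m$ be large and $t=\lceil\sqrt m\,\rceil$. Set
\begin{align*}
J_r&=\{r-1\}&&\text{for }2\le r\le t+1,\\
J_r&=\{1,\dots,r-1\}&&\text{for }t+2\le r<m.
\end{align*}
Define integers by $D_1=D_2=0$, $D_3=1$ and
\[D_{r+1}-D_r=\sum_{j\in J_r}(D_r-D_j),\qquad3\le r<m.\]
Then $D_r=r-2$ for $2\le r\le t+2$. For $t+3\le r<m$ we have $D_{r+1}-D_r=r(D_r-D_{r-1})$. Therefore
\[D_m\ge(m-1)!/(t+2)!.\]
The numbers $D_2,\dots,D_{t+1}$ cover all residues modulo $t$. Choose $j^*\in\{2,\dots,t+1\}$ such that $t$ divides $D_m-D_{j^*}+1$. Put $J_m=\{j^*\}$ and $d_m=t+1$, and put $d_r=|J_r|+1$ for $r<m$.

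The thin ladder has level sizes $(1,\dots,1,t)$ and no failed link. The thick ladder has $z_{m+1}=1$ and
\[z_m=\frac{D_m-D_{j^*}+1}{t},\qquad z_r=z_m+D_m-D_r\quad(r<m).\]
The definition of $D_r$ gives $e_2=1$ and $e_r=0$ for all other $r<m$. Also $e_m=(t+1)z_m-1-z_{j^*}=0$. So Lemma \ref{ladder} applies to both ladders.

Add a new hub that broadcasts to everyone. Let each of the $t+1$ agents in level $m+1$ send only to the hub. These agents and the hub have exact degrees. The result is a strongly connected network with one failed link.

Let $S$ consist of the hub and the thin ladder, so that $|S|=m+t+1$. Since $n\ge D_m$, we have $\log n\ge(1-o(1))m\log m$. This gives the required bound on $|S|$.

Fix a log-linear rule. By induction on time, all agents of a given level, in both ladders, have the same auxiliary state. The coefficients in \eqref{linear} are therefore the same in the two ladders, and the hub applies one common matrix to its $t+1$ in-neighbors.

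Choose constant signals whose log-likelihood ratio between $\theta'$ and $\theta$ is $\lambda$ on the thin ladder, $\tilde\lambda$ on the thick ladder, and zero at the hub. The vector $\xi_k(\theta')-\xi_k(\theta)$ is then constant on each level of each ladder. Denote its values on level $r$ by $\zeta_{k,r}$ and $\tilde\zeta_{k,r}$, and let
\[\sigma_{k,r}=t\,\zeta_{k,r}+\tilde\zeta_{k,r}.\]
The vectors of the in-neighbors of the hub sum to $\sigma_{k,m+1}$. By \eqref{linear}, the $\sigma_{k,r}$ and the vector of the hub thus obey a closed linear recursion whose only input is $t\lambda+\tilde\lambda$.

Consequently $(\lambda,\tilde\lambda)=(1,0)$ and $(\lambda,\tilde\lambda)=(0,t)$ give the hub the same beliefs. By \eqref{influence}, the thin ladder has $t$ times the total influence of the thick ladder. The latter is therefore at most $1/(t+1)$, and $w(S)\ge t/(t+1)$.
\end{proof}

\begin{proof}
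\textit{(Theorem \ref{thm2}(b).)}
Let $[A]_{ij}=1/(d^j+1)$ for $j\in N^i$, and $[A]_{ij}=0$ otherwise. Almost surely $\Lambda^j_k(\theta)$ converges to its mean $\Lambda^j(\theta)$, and $\Lambda^j(\theta')-\Lambda^j(\theta)=H^j(\theta,\theta')$. The vector $y_k=\sum_{\tau<k}A^\tau\mathbf 1$ is nondecreasing in $k$. Hence, for $k\ge n$,
\[\max_jq^j_{k-n}\le Q^i_k\le\max_jq^j_k.\]

If no link has failed, then $A^k\to\phi\mathbf 1^\top$ for a positive stochastic vector $\phi$. Thus $y_k/k\to n\phi$ and $x_k(\theta)/k\to\phi\sum_j\Lambda^j(\theta)$. If some link has failed, then $A$ is irreducible and substochastic, with a column sum below one. Its spectral radius is less than one, so $y_k\to(I-A)^{-1}\mathbf 1$ and $x_k(\theta)\to(I-A)^{-1}\Lambda(\theta)$.

In both cases $\chi^i_k$ has a limit $\chi^i$, which equals one for some $i$. Also
\[x^i_k(\theta)/y^i_k\to\sum_jw^i_j\Lambda^j(\theta).\]
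Here $w^i=\mathbf 1/n$ in the first case. In the second case $w^i$ is the $i$-th row of $(I-A)^{-1}$, normalized to sum to one.

The averaging matrix in the updates of $u$ and $v$ is row stochastic and primitive. Let $\pi>0$ be its stationary distribution. Dividing these updates by $k$ and passing to the limit shows that \eqref{influence} holds with
\[w=\frac{\sum_i\pi_i\chi^iw^i}{\sum_i\pi_i\chi^i}.\]
This settles the case without failures. For $L\ge1$ it remains to bound $w^i$ for each $i$ with $\chi^i>0$.

Let $y$ and $q$ denote the limits of $y_k$ and $q_k$, and let agent $j$ have $e^j$ failed links. Summing the entries of $y=Ay+\mathbf 1$ gives $\sum_je^jq^j=n$. Hence $\max_jq^j\ge n/L$, and $\chi^i>0$ implies $q^i\ge n/(2L)$.

Fix such an $i$, and put $h_j=[(I-A)^{-1}]_{ij}/(d^i+1)\ge0$. Then $\sum_jh_j=q^i$ and $w^i_j=h_j/q^i$. The identity $(I-A)^{-1}(I-A)=I$ says that $d^jh_j-\sum_{p:\,j\to p}h_p$ is one for $j=i$ and zero otherwise. Since $d^j$ is at least the actual out-degree,
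\[\sum_{p:\,j\to p}(h_j-h_p)\le1\qquad\text{for all }j.\]
Sort the values so that $h_1\ge\dots\ge h_n$, and define $g_r$ and $E_r$ by \eqref{gE}. For $r<n$, some agent $j\le r$ has a link to an agent placed after $r$. The last inequality then gives $g_r\le1+E_j\le1+E_r$. Therefore $E_{r+1}+1\le(r+1)(E_r+1)$, and $E_r<r!$. For every $r\le n$ we conclude that
\[\max_jw^i_j=\frac{h_1}{q^i}\le\frac{h_r+E_r}{q^i}\le\frac1r+\frac{2L\,r!}{n}.\]
This proves \eqref{wbound}.

Finally, take the largest $r$ with $(r+2)!\le n/L$. The bound is then at most $1/r+2/r^2$, and Stirling's formula gives $r=(1+o(1))\log(n/L)/\log\log(n/L)$.
\end{proof}

\section{Conclusions and Future Work}\label{conclusions}

For deterministic anonymous agents, equal influence depends on exact knowledge of the out-degrees. After one undetected link failure, the worst-case number of faulty sensors that can be outvoted falls to $(1+o(1))\log n/\log\log n$. On suitable fixed graphs, a group of at most that size takes almost all of the influence under any log-linear rule that has an influence vector. Both limits are attained.

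Several questions remain. The rule of Theorem \ref{thm1}(b) stores entire views, and we give no bound on its transient time. It would be useful to reach the same threshold with short messages. Theorem \ref{thm2}(b) is restricted to fixed graphs, and its analogue for time-varying graphs is open. Finally, our examples contain agents of large degree, and the exact thresholds under a degree bound remain to be found.

\end{document}
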